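\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bY}{\mathbf{Y}}
\renewcommand{\qedsymbol}{\rule{0.7em}{0.7em}}

\title{Sharp robustness and moderate deviations of Hermite L-moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hermite L-moments are used to screen large data sets for non-Gaussian variables. An, Zhang, Oja and Marron showed that, on Tukey's $h$ distributions, the influence function of the $r$-th Hermite L-moment ratio grows like $\omega(x)=|x|\{\log(1+|x|)\}^{(r-1)/2}$. They also showed that the sample ratios are asymptotically Gaussian under $2+\eps$ moments. We prove that $\omega$ governs these ratios at every continuous distribution, even where the influence function grows much faster. In particular, we find a necessary and sufficient condition for Gaussian moderate deviations at any regular scale. They hold at all scales $o(\sqrt n)$ if and only if $\omega(X)$ has an exponential moment. This covers Gaussian data, for which the linear approximation by the influence function fails beyond $n^{1/(2r-2)}$. Consequently, screening $p$ variables by Hermite L-moments attains the optimal detection threshold whenever $\log p=o(n)$, while the conventional skewness and kurtosis fail once $\log p$ is of larger order than $n^{1/2}$ and $n^{1/3}$.

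\medskip\noindent
\textbf{Keywords:} L-moments; L-statistics; moderate deviations; robustness; variable screening

\noindent\textbf{AMS Subject Classification:} 62G30; 62G35; 60F10
\end{abstract}

\section{Introduction}\label{sec:intro}

When a data set has thousands of variables, it is common to rank them by a summary statistic and to inspect only the most extreme ones. Such a ranking is decided far out in the tail of the sampling distribution, since among $p$ uninteresting variables an event of probability $1/p$ is no longer unusual. For the conventional moment-based sample skewness $\hat\gamma_1$ and excess kurtosis $\hat\gamma_2$, that event is often a single outlier.

The paper \citet{An2019} proposed ranking by Gaussian centered versions of the L-moments of \citet{Hosking1990}. Among these are the \textit{Hermite L-moments} (\textit{HL-moments}), which go back to \citet{Brown1996} and \citet{Decurninge2014}; see \citet{Hossjer2022} for a later survey. The main robustness result of \citet{An2019}, their Theorem 6.3, says that on Tukey's $h$ distributions with $h>0$ the influence function of the $r$-th HL-moment ratio $\eta_r^*$ is of the order
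\begin{equation}\label{eq:omega}
\omega(x)=|x|\{\log(1+|x|)\}^{m},\qquad m=(r-1)/2 .
\end{equation}
The conventional measures have the orders $|x|^3$ and $x^4$. Their Theorem 5.1 gives asymptotic Gaussianity of the sample ratios when $E|X|^{2+\eps}<\infty$.

Neither theorem separates the HL-moments from the conventional moments at the Gaussian distributions, which are the null case in screening. The influence function of $\eta_r^*$ there is a multiple of the Hermite polynomial $H_r$. For $r=3,4$ this is, up to a constant, the influence function of the conventional skewness or kurtosis. Thus the advantage seems to vanish where it is needed.

In this paper we show that it does not vanish. For every continuous distribution, the behavior of $\eta_r^*$ and its estimators is determined by the law of $\omega(X)$, as summarized in Table \ref{tab:summary}. The last two rows are our main result, Theorem \ref{thm:mdp}.

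\begin{table}[h]
\centering
\begin{tabular}{l|l}
Property & Necessary and sufficient condition\\\hline\hline
$\eta_r^*$ exists & $E\omega(X)<\infty$\\
Gaussian limit at the rate $\sqrt n$ & $E\omega(X)^2<\infty$\\
Moderate deviations at a regular scale $x_n$ & $x_n^{-2}\log[nP\{\omega(X)>x_n\sqrt n\}]\to-\infty$\\
Moderate deviations at all scales & $Ee^{c\omega(X)}<\infty$ for some $c>0$
\end{tabular}
\caption{The role of $\omega$. The second row presupposes the first, and the last two presuppose the second.}
\label{tab:summary}
\end{table}

The closest earlier work concerns general L-statistics. \citet{Mason1992} characterized asymptotic Gaussianity for regularly varying scores, and the second row of the table is a version of their criterion for the present ratio estimators. \citet{Helmers1986} gave Berry--Esseen bounds for logarithmically growing weights. Relative errors of the Gaussian approximation, in zones up to $o(n^{1/6})$, were studied by \citet{Vandemaele1982} and \citet{Bentkus1990} for smooth weights and by \citet{Gribkova2017} for trimmed ones. \citet{Boistard2007} considered deviations of fixed size. \citet{Gao2011} obtained moderate deviation principles for bounded scores by a delta method. For sample means, tail conditions like that in the third row are due to \citet{Ledoux1992} and \citet{Eichelsbacher2003}.

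The Hermite scores are unbounded, and this changes the problem. Already for Gaussian data, the estimator has Gaussian tails at scales where the average of its influence function does not. Hence Theorem \ref{thm:mdp} cannot be obtained by comparing the estimator with that average. We linearize only the central part of the statistic. Each tail part is written as a maximum of positive sums and is controlled by the convex distance inequality of \citet{Talagrand1995}.

Definitions are collected in Section \ref{sec:prelim}. The consequences for variable screening are presented in Section \ref{sec:screening}. Sections \ref{sec:estimation} and \ref{sec:robustness} strengthen the HL-moment parts of Theorems 5.1 and 6.3 of \citet{An2019}, respectively. We do not treat their Rescaled L-moments, whose scores are bounded. All proofs are in the Supplementary Material at the end of the paper.

\section{Mathematical preliminaries}\label{sec:prelim}

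Let $X,X_1,X_2,\ldots$ be independent with a continuous distribution function $F$, quantile function $Q=F^{-1}$ and median $\mu=Q(1/2)$. No density is assumed. We write $X_{i:n}$ for the order statistics and $F_n$ for the empirical distribution function. The letters $Z$ and $U$ refer in the same way to standard Gaussian and uniform variables, and $\Phi$ and $\phi$ are the standard Gaussian distribution function and density. An integer $r\ge3$ is fixed throughout, with $m$ and $\omega$ as in Equation (\ref{eq:omega}).

\subsection{Hermite L-moments}

Let $H_k$ be the monic Hermite polynomials for the weight $\phi$, and put $J_k=H_{k-1}\circ\Phi^{-1}$. The HL-moments and their ratios are
\[
\eta_k=\eta_k(F)=\int_0^1Q(u)J_k(u)\dd u,\qquad \eta_k^*=\eta_k/\eta_2 .
\]
The ratios $\eta_3^*$ and $\eta_4^*$ are the \textit{HL-skewness} and \textit{HL-kurtosis}. The integral defining $\eta_r$ converges absolutely if and only if $E\omega(X)<\infty$; see Subsection \ref{s:basic}. The estimator of \citet{An2019} is
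\[
\hat\eta_{n,k}=\frac1n\sum_{i=1}^nE\{H_{k-1}(Z_{i:n})\}X_{i:n},\qquad \hat\eta_{n,k}^*=\hat\eta_{n,k}/\hat\eta_{n,2}.
\]
Every result below on $\hat\eta_{n,k}$ is also proved for the plug-in estimator $\eta_k(F_n)$ of \citet{Brown1996}. The ratios of order $k$ are invariant under changes of location and scale, and are multiplied by $(-1)^k$ when $X$ is replaced by $-X$.

A \textit{score} will mean a linear combination $J$ of $J_2,\ldots,J_r$. For $0<F(x)<1$, put
\[
\Psi_J(x)=\int_\mu^xJ(F(y))\dd y,\qquad \psi_J(x)=\Psi_J(x)-E\Psi_J(X).
\]
This is the classical expression for the influence function of an L-functional \citep{Huber2009}. Let $J_k^*=(J_k-\eta_k^*J_2)/\eta_2$ and $\psi_k=\psi_{J_k^*}$. We denote the covariance matrix of $(\psi_3(X),\ldots,\psi_r(X))$ by $\Sigma$, and its last diagonal entry by $\sigma_r^2$. When $F=\Phi$,
\begin{equation}\label{eq:gauss}
\psi_r=H_r/r,\qquad \sigma_r^2=(r-1)!/r .
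\end{equation}

\subsection{Moderate deviations}

\begin{defn}
A positive sequence $x_n$ is a \textit{scale} if $x_n\to\infty$ and $x_n/\sqrt n\to0$. It is \textit{regular} if $x_n$ is nondecreasing and $x_n/\sqrt n$ is nonincreasing. Random vectors $W_n$ satisfy the \textit{moderate deviation principle} (\textit{MDP}) at the scale $x_n$ with a positive definite covariance $\Sigma$ if, for every Borel set $A$, all limit points of
$x_n^{-2}\log P(\sqrt n\,W_n/x_n\in A)$ lie between
\[
-\inf_{z\in A^\circ}\tfrac12z^{\top}\Sigma^{-1}z\qquad\text{and}\qquad-\inf_{z\in\bar A}\tfrac12z^{\top}\Sigma^{-1}z .
\]
\end{defn}

The MDP describes logarithms of tail probabilities, not relative errors. This is the precision that determines the threshold in the next section.

\section{Variable screening}\label{sec:screening}

Suppose that each of $p=p_n$ variables is observed on $n$ independent subjects, where $p\to\infty$ and $\log p=o(n)$. One variable, with an unknown index $j_0$, is of interest. The others are Gaussian with arbitrary means and positive variances. Put
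\[
\tau_n=\left\{\frac{2\,(r-1)!}{r}\cdot\frac{\log p}{n}\right\}^{1/2}.
\]
Fix $M>E\omega(Z)^2$. For $\beta>0$, let $\mathcal C_n(\beta)$ be the class of continuous distributions such that
\[
|\eta_r^*|\ge\beta\tau_n,\qquad E\,\omega\{(X-\eta_1)/\eta_2\}^2\le M .
\]

\begin{thm}\label{thm:screen}
Let the variable $j_0$ have a distribution in $\mathcal C_n(\beta)$.
\begin{itemize}
\item[a.] If $\beta>1$, then $j_0$ has the largest value of $|\hat\eta_{n,r}^*|$ with probability tending to one. This holds uniformly over $\mathcal C_n(\beta)$ and under any dependence between the variables.
\item[b.] Let $\beta<1$, let the variables be independent with the Gaussian ones standardized, and let $j_0$ be uniformly distributed. There is a sequence of distributions in $\mathcal C_n(\beta)$ for which every selection rule finds $j_0$ with probability tending to zero.
\item[c.] Let $r\in\{3,4\}$ and $(\log p)^{r-1}/n\to\infty$, and let the variables be independent. For every $\beta>0$, there is a sequence of distributions in $\mathcal C_n(\beta)$ for which $j_0$ has the largest value of $|\hat\gamma_{r-2}|$ with probability tending to zero.
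\end{itemize}
\end{thm}
\begin{proof}
See Subsection \ref{s:screen} of the Supplementary Material.
\end{proof}

Thus the HL-moments attain the optimal threshold, including its constant, throughout the range $\log p=o(n)$. The failure in part c is caused by single outliers in the Gaussian variables. The cancer data of \citet{An2019} have $n=817$ and $p=16{,}615$, so that $\log p\approx9.7$ and $n^{1/3}\approx9.3$. Although the theorem is asymptotic, this suggests that the limit on the conventional kurtosis matters at realistic sample sizes.

\section{Estimation of the Hermite L-moments}\label{sec:estimation}

Write $\hat{\boldsymbol\eta}_n^*=(\hat\eta_{n,3}^*,\ldots,\hat\eta_{n,r}^*)$ and $\boldsymbol\eta^*=(\eta_3^*,\ldots,\eta_r^*)$. We first replace the assumption of $2+\eps$ moments by the exact one.

\begin{thm}\label{thm:clt}
Suppose that $E\omega(X)<\infty$. If $E\omega(X)^2<\infty$, then $\Sigma$ is finite and positive definite, and
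\[
\sqrt n\,(\hat{\boldsymbol\eta}_n^*-\boldsymbol\eta^*)\overset{d}{\to}\mathcal N(0,\Sigma).
\]
If $E\omega(X)^2=\infty$, then $\sqrt n\,|\hat\eta_{n,r}^*-\eta_r^*|\to\infty$ in probability.
\end{thm}
\begin{proof}
See Subsection \ref{s:clt} of the Supplementary Material.
\end{proof}

The condition is equivalent to $E\psi_r(X)^2<\infty$, which is the form in which it appears in \citet{Mason1992}. At the level of the central limit theorem, therefore, $\omega$ and the influence function give the same answer. They no longer do so in our main theorem.

\begin{thm}\label{thm:mdp}
Suppose that $E\omega(X)^2<\infty$.
\begin{itemize}
\item[a.] For every regular scale $x_n$, the following are equivalent.
\begin{itemize}
\item[(i)] $x_n^{-2}\log[nP\{\omega(X)>x_n\sqrt n\}]\to-\infty$.
\item[(ii)] $\hat{\boldsymbol\eta}_n^*-\boldsymbol\eta^*$ satisfies the MDP at the scale $x_n$ with covariance $\Sigma$.
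\item[(iii)] For every $s>0$,
\[
\frac1{x_n^2}\log P\left(\sqrt n\,|\hat\eta_{n,r}^*-\eta_r^*|>sx_n\right)\to-\frac{s^2}{2\sigma_r^2}.
\]
\end{itemize}
\item[b.] Statement (ii) holds at all scales, regular or not, if and only if $Ee^{c\omega(X)}<\infty$ for some $c>0$. The same is true of (iii).
\end{itemize}
\end{thm}
\begin{proof}
See Subsection \ref{s:mdp} of the Supplementary Material.
\end{proof}

For example, let $T_{0,h}$ be \textit{Tukey's $h$ distribution}, the law of $Ze^{hZ^2/2}$. For $0<h<1/2$, condition (i) holds exactly when $x_n=o(\sqrt{\log n})$. For the exponential and Laplace distributions it holds exactly when $x_n=o\{\sqrt n/(\log n)^m\}$. For the Gaussian distributions, part b gives the MDP at every scale.

The linear approximation behaves differently. Let $F=\Phi$. By Equation (\ref{eq:gauss}), one observation of the order $(x_n\sqrt n)^{1/r}$ is enough to make $n^{-1/2}\sum_i\psi_r(X_i)$ exceed $x_n$. This event therefore has probability at least $\exp\{-C(x_n\sqrt n)^{2/r}\}$, which is $\exp\{-o(x_n^2)\}$ when $x_n/n^{1/(2r-2)}\to\infty$. So the average of the influence function violates the MDP at these scales, while the estimator obeys it.

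\section{Robustness}\label{sec:robustness}

The reason for this difference can be seen from contamination of a small but positive mass. Let $F_{\eps,x}=(1-\eps)F+\eps\delta_x$, where $\delta_x$ is the unit mass at $x$. The \textit{influence function} $\mathrm{IF}(x;F,\eta_r^*)$ is the right derivative of $\eta_r^*(F_{\eps,x})$ at $\eps=0$. Put $S=1-F$ and
\[
\Omega_k(x,\eps)=\int_0^x\left\{2\log_+\frac1{S(y)+\eps}\right\}^k\dd y,
\]
where $\log_+=\max(\log,0)$. We state the limits for $x\to\infty$. Those for $x\to-\infty$ follow by reflection.

\begin{thm}\label{thm:robust}
Suppose that $E\omega(X)<\infty$.
\begin{itemize}
\item[a.] As $x\to\infty$ and $\eps\downarrow0$, at any relative rate,
\[
\eta_r^*(F_{\eps,x})-\eta_r^*(F)\sim\frac{\eps\,\Omega_m(x,\eps)}{\eta_2+\eps\,\Omega_{1/2}(x,\eps)} .
\]
\item[b.] For every $a\in(0,1)$ there are $c,C,\eps_0>0$ such that
\[
c\,\eps\,\omega(x)\le|\eta_r^*(F_{\eps,x})-\eta_r^*(F)|\le C\,\eps\,\omega(x)
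\]
whenever $0<\eps\le\eps_0$, $|x|\ge\eps^{-a}$ and $\eps\,\omega(x)\le1$.
\item[c.] If $S(x)>0$ for all $x$, then $\mathrm{IF}(x;F,\eta_r^*)\sim\Omega_m(x,0)/\eta_2$ as $x\to\infty$. This is of the exact order $\omega(x)$ if and only if $-\log S(x)$ is of the exact order $\log x$. In particular,
\[
\mathrm{IF}(x;T_{0,h},\eta_r^*)\sim(1-h)^{3/2}(2/h)^m\,\omega(x),\qquad 0<h<1 .
\]
\end{itemize}
\end{thm}
\begin{proof}
See Subsection \ref{s:robust} of the Supplementary Material.
\end{proof}

Part c supplies the constant in Theorem 6.3 of \citet{An2019} for all $h>0$ at which the HL-moments exist. It also shows that their statement about the influence function extends only to polynomial tails. Part b shows that, for contamination of positive mass, the same rate $\omega$ holds at every distribution.

One observation in a sample corresponds to $\eps=1/n$. The term $\eps$ inside the logarithm then limits its weight to the order $(\log n)^m/n$, however improbable its value is under $F$. The influence function loses this limit by letting $\eps\to0$ first.

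\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix
\section{Proofs}

The positive constants $c$ and $C$ may change from line to line. They may depend on $r$ and the score and, except in Lemmas \ref{lem:elem}--\ref{lem:linear}, on $F$. We take $n\ge2$.

\subsection{Basic estimates}\label{s:basic}

For $0<u<1$ put $\bar u=\min(u,1-u)$ and $\ell(u)=\log(e/\bar u)$. For a score $J$, let
\[
K(u)=\int_u^1J(v)\dd v,\qquad R(v,u)=K(v)-K(u)+J(u)(v-u).
\]
Every score integrates to zero, so $K(0)=K(1)=0$.

\begin{lem}\label{lem:elem}
For $0<u<1$, $0\le v\le1$ and $y\ge0$, we have $|J(u)|\le C\ell(u)^m$ and
\begin{align}
|K(v)-K(u)|&\le C\ell(u)^m|v-u|,\label{eq:lip}\\
|R(v,u)|&\le C\ell(u)^m\min\{|v-u|,(v-u)^2/\bar u\},\label{eq:rem}\\
y\,\ell(u)^m&\le C\{\omega(y)+\bar u^{-1/8}\}.\label{eq:young}
\end{align}
\end{lem}
\begin{proof}
The Gaussian bounds $|\Phi^{-1}(u)|\le C\ell(u)^{1/2}$ and $\bar u\le C\phi(\Phi^{-1}(u))$ give $|J(u)|\le C\ell(u)^m$ and $|J'(u)|\le C\ell(u)^m/\bar u$.

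For (\ref{eq:lip}) we show that the mean of $\ell^m$ between $u$ and $v$ is at most $C\ell(u)^m$. By symmetry let $u\le1/2$. If $v<u$, this mean is at most the mean over $(0,u)$, which equals $\int_0^1\{\ell(u)-\log s\}^m\dd s\le C\ell(u)^m$. If $u<v\le3/4$, then $\ell\le2\ell(u)$ on the interval. If $v>3/4$, the mean is at most $4\int_0^1\ell^m$.

Inequality (\ref{eq:rem}) follows from Taylor's formula if $|v-u|\le\bar u/2$, and from (\ref{eq:lip}) otherwise. Inequality (\ref{eq:young}) is clear if $y\le\bar u^{-1/16}$. Otherwise $y>1$ and $\ell(u)\le1+16\log y\le C\log(1+y)$.
\end{proof}

By (\ref{eq:young}), $E\omega(X)<\infty$ implies $\int|Q|\ell^m<\infty$, so $\eta_2,\ldots,\eta_r$ exist. Conversely, suppose that $\int|QJ_r|<\infty$. Then $\int|Q|\ell^m<\infty$, because $|J_r|\ge c\ell^m$ near $0$ and $1$. Hence $|Q(u)|\le C/\bar u$ and $\omega(Q)\le C|Q|\ell^m$, so that $E\omega(X)<\infty$. This proves the first row of Table \ref{tab:summary}, which we assume from now on. Fubini's theorem gives
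\begin{equation}\label{eq:rep}
\theta_J(F):=\int_0^1Q(u)J(u)\dd u=\int K(F(y))\dd y .
\end{equation}

Let $\hat T_n(J)$ and $\tilde T_n(J)=\theta_J(F_n)$ be the statistics $n^{-1}\sum_ic_{ni}(J)X_{i:n}$ with
\[
c_{ni}(J)=EJ(U_{i:n})\qquad\text{and}\qquad c_{ni}(J)=n\int_{(i-1)/n}^{i/n}J(u)\dd u,
\]
respectively. We write $T_n$ for either of them, and $\hat\eta_{n,k}=T_n(J_k)$. Then $\theta_{J_k^*}(F)=0$ and
\begin{equation}\label{eq:ratio}
\hat\eta_{n,k}^*-\eta_k^*=T_n(J_k^*)\,\eta_2/\hat\eta_{n,2}.
\end{equation}

\begin{lem}\label{lem:weights}
Both statistics have the form $T_n(J)=\int K_n(F_n(y))\dd y$, where $K_n(0)=K_n(1)=0$ and $\max_i|K_n(i/n)-K(i/n)|\le C(\log n)^m/n$. For both, $\hat\eta_{n,2}>0$ almost surely, $\max_i|c_{ni}(J)|\le C(\log n)^m$ and $c_{nn}(J_k)\sim(2\log n)^{(k-1)/2}$. Moreover,
\begin{equation}\label{eq:two}
|\hat T_n(J)-\tilde T_n(J)|\le\frac Cn\Bigl\{\max_{i\le n}\omega(X_i)+n^{1/8}\Bigr\}.
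\end{equation}
\end{lem}
\begin{proof}
Summation by parts gives the representation with $K_n(i/n)=n^{-1}\sum_{j>i}c_{nj}$. For $\tilde T_n$ this is $K(i/n)$. For $\hat T_n$ and $1\le i<n$ it is
\[
\int_0^1J(u)\sum_{j>i}\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}\dd u=\int_0^1J(u)P(U_{i:n-1}\le u)\dd u=EK(U_{i:n-1}).
\]
The variable $U_{i:n-1}$ has mean $u=i/n$ and variance $u(1-u)/(n+1)$. Hence (\ref{eq:rem}) gives the bound on $K_n-K$. With (\ref{eq:lip}), this gives the bound on $c_{ni}$. For $J=J_2$ we have $K=\phi\circ\Phi^{-1}>0$, so $\hat\eta_{n,2}>0$.

The formula for $c_{nn}$ holds because $\Phi^{-1}(1-s)\sim\{2\log(1/s)\}^{1/2}$ as $s\to0$, and $Z_{n:n}/(2\log n)^{1/2}\to1$ with all moments. Finally, $|\hat T_n-\tilde T_n|\le Cn^{-1}(\log n)^m\max_i|X_i|$, and (\ref{eq:young}) with $u=1/n$ gives (\ref{eq:two}).
\end{proof}

Almost surely $F_n(y)=F(y)$ wherever $F(y)\in\{0,1\}$, and we omit such $y$ from the next integrals. For an interval $I$, put
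\[
\Delta_n(I)=\int_I\{K(F_n(y))-K(F(y))\}\dd y,\qquad
\psi_{J,I}(x)=\int_IJ(F(y))\{F(y)-\one(x\le y)\}\dd y .
\]
Then $\psi_{J,\mathbb R}=\psi_J$ and
\begin{equation}\label{eq:expand}
\Delta_n(I)=\frac1n\sum_{i=1}^n\psi_{J,I}(X_i)+\int_IR(F_n(y),F(y))\dd y .
\end{equation}

\begin{lem}\label{lem:linear}
We have $T_n(J)\to\theta_J(F)$ in probability. If $E\omega(X)^2<\infty$, then the variables $\psi_{J,I}(X)$ are centered and dominated by one square integrable variable, $\Delta_n(I)=O_P(n^{-1/2})$, and
\begin{gather}
T_n(J)-\theta_J(F)=\frac1n\sum_{i=1}^n\psi_J(X_i)+o_P(n^{-1/2}),\label{eq:linear}\\
E|T_n(J)-\theta_J(F)|\le Cn^{-1/2}\{1+E\omega(X)^2\}^{1/2}.\label{eq:uniform}
\end{gather}
\end{lem}
\begin{proof}
Let $D(u)=|Q(u)-\mu|\ell(u)^m$. From (\ref{eq:young}) and $|\mu|\le2E|X|$ we get $\|D\|_q\le C\{1+\|\omega(X)\|_q\}$ for $q=1,2$. The function $\psi_{J,I}$ is the centered version of $x\mapsto\int_\mu^x\one_I(y)J(F(y))\dd y$. Since $\ell(F(y))\le\ell(u)$ for $y$ between $\mu$ and $Q(u)$,
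\[
|\psi_{J,I}(Q(u))|\le C\{D(u)+\|D\|_1\}.
\]
For $y\ge\mu$ we have $E|F_n(y)-F(y)|\le2S(y)$ and $\mathrm{Var}\,F_n(y)\le S(y)/n$. So (\ref{eq:rem}) gives
\[
E|R(F_n(y),F(y))|\le C\ell(F(y))^m\min\{S(y),1/n\}\le C\int_{\max\{F(y),1-1/n\}}^1\ell(u)^m\dd u .
\]
Integrating in $y$, and treating $y<\mu$ symmetrically, we obtain
\[
E\int|R(F_n(y),F(y))|\dd y\le C\int_{\bar u\le1/n}D(u)\dd u .
\]
The right side tends to zero. If $D\in L^2$, then by the Cauchy--Schwarz inequality it is $o(n^{-1/2})$ and at most $Cn^{-1/2}\|D\|_2$. The claims for $\Delta_n$ and $\tilde T_n$ now follow from (\ref{eq:expand}).

They pass to $\hat T_n$ by (\ref{eq:two}). Indeed, $\max_i\omega(X_i)=o_P(n^{1/q})$ when $E\omega(X)^q<\infty$, and $E\max_i\omega(X_i)\le\sqrt n\,\|\omega(X)\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}\label{s:clt}

Suppose that $E\omega(X)^2<\infty$. The convergence follows from (\ref{eq:ratio}) and (\ref{eq:linear}). A nonzero score $J$ has a constant nonzero sign near $1$. Hence $\Psi_J$ is strictly monotone on an interval of positive probability, and $\mathrm{Var}\,\psi_J(X)>0$. So linearly independent scores have a positive definite covariance matrix. This applies to $J_2,J_3^*,\ldots,J_r^*$.

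Now suppose that $E\omega(X)^2=\infty$, and let $J=J_r^*$. Near each end of $(0,1)$ this score has a constant sign and $|J|\ge c\ell^m$. Markov's inequality gives $\ell(F(y))\ge c\log|y|$ for large $|y|$ with $0<F(y)<1$. It follows that $|\Psi_J(X)|\ge c\,\omega(X)-C$. Thus $\Psi_J(X)$ is integrable but not square integrable. With $I=(Q(\eps),Q(1-\eps))$, we conclude that
\[
v_\eps:=(1-2\eps)\,\mathrm{Var}\{\Psi_J(X)\mid X\in I\}\to\infty\qquad\text{as }\eps\to0 .
\]

Fix $\eps$, and let $\mathcal G_n$ be generated by the indices and values of the observations outside $I$. For $y\notin I$, the variable $F_n(y)$ is $\mathcal G_n$-measurable. On $I$, the remainder in (\ref{eq:expand}) is $O_P(1/n)$ by (\ref{eq:rem}), and $\psi_{J,I}-\Psi_J$ is constant. Lemma \ref{lem:weights} therefore gives
\[
\sqrt n\,T_n(J)=A_n+\frac1{\sqrt n}\sum_{i:X_i\in I}\bigl[\Psi_J(X_i)-E\{\Psi_J(X)\mid X\in I\}\bigr]+o_P(1),
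\]
where $A_n$ is $\mathcal G_n$-measurable. Given $\mathcal G_n$, the sum has $(1-2\eps+o_P(1))n$ independent terms with a fixed bounded law. So the conditional distribution function of the middle term converges uniformly, in probability, to that of $\mathcal N(0,v_\eps)$. For each $s>0$, this yields
\[
\limsup_nP(\sqrt n\,|T_n(J)|\le s)\le2(s+1)(2\pi v_\eps)^{-1/2}.
\]
Let $\eps\to0$, and use (\ref{eq:ratio}) and the consistency of $\hat\eta_{n,2}$.\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:mdp}}\label{s:mdp}

Put $t_n=x_n/\sqrt n$, $B_n=nt_n$, $\xi=\omega(X)$ and $\xi_i=\omega(X_i)$. Note that $B_nt_n=x_n^2$. We call events $E_n$ \textit{negligible} if $x_n^{-2}\log P(E_n)\to-\infty$. We use four known results.

\begin{itemize}
\item[(F1)] Averages of independent copies of a bounded centered vector with positive definite covariance satisfy the MDP at every scale with that covariance \citep[Theorem 3.7.1]{Dembo1998}.
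\item[(F2)] Let $W_{n,\eps}$ satisfy the MDP with covariance $\Sigma_\eps$, where $\Sigma_\eps$ tends to a positive definite $\Sigma_0$ as $\eps\to0$. If
\[
\lim_{\eps\to0}\limsup_nx_n^{-2}\log P(|W_n-W_{n,\eps}|>\delta t_n)=-\infty\qquad\text{for all }\delta>0,
\]
then $W_n$ satisfies the MDP with covariance $\Sigma_0$. This is a special case of \citet[Theorem 4.2.16]{Dembo1998}.
\item[(F3)] $P(\sup_y|F_n(y)-F(y)|>s)\le2e^{-2ns^2}$ for $s>0$ \citep{Massart1990}.
\item[(F4)] For a closed set $\mathcal A\subset\mathbb R^n$, let $d(y,\mathcal A)=\sup_\alpha\inf_{z\in\mathcal A}\sum_i\alpha_i\one(y_i\ne z_i)$, the supremum being over nonnegative Euclidean unit vectors. If $\bY$ has independent coordinates, then $P(\bY\in\mathcal A)\,P\{d(\bY,\mathcal A)\ge s\}\le e^{-s^2/4}$ for $s>0$ \citep[Theorem 4.1.1]{Talagrand1995}.
\end{itemize}

It is convenient to work with the following tail condition.
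\begin{itemize}
\item[(T)] For every $A>0$ and all large $n$, we have $P(\xi>z)\le z^{-2}e^{-Azt_n}$ whenever $1/t_n\le z\le B_n$.
\end{itemize}
We also define
\[
\Lambda(L)=-\limsup_nx_n^{-2}\log\{nP(\xi>LB_n)\},\qquad \Gamma_n=\frac1n\sum_{i=1}^n\xi_i\one(\xi_i>1/t_n).
\]
Condition (i) says that $\Lambda(1)=\infty$. The next lemma follows the truncation method used for sums by \citet{Ledoux1992} and \citet{Eichelsbacher2003}.

\begin{lem}\label{lem:trunc}
Condition (T) holds if $Ee^{c\xi}<\infty$ for some $c>0$. It also holds if the scale is regular and $\sup_{L\ge1}\Lambda(L)/L=\infty$. Condition (T) implies (i), and it implies that $\{\max_i\xi_i>\delta B_n\}$ and $\{\Gamma_n>\delta t_n\}$ are negligible for every $\delta>0$.
\end{lem}
\begin{proof}
The first claim follows from Markov's inequality, since $t_n\to0$.

For a regular scale, $B_k<B_{k+1}\le2B_k$. Given $A$, choose $L\ge1$ with $\Lambda(L)>2(A+1)L$. For large $n$ and $1/t_n\le z\le B_n$, choose $k$ with $LB_k\le z<LB_{k+1}$. Then $k\le n$, and $k\to\infty$ uniformly in $z$ as $n\to\infty$. Also
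\[
x_k^2=B_kt_k\ge\frac{zt_n}{2L},\qquad \frac1k=\frac{x_k^2}{B_k^2}\le\frac{4L^2x_k^2}{z^2}.
\]
Hence, for large $n$,
\[
P(\xi>z)\le k^{-1}e^{-2(A+1)Lx_k^2}\le4L^2x_k^2e^{-2Lx_k^2}\cdot z^{-2}e^{-Azt_n}\le z^{-2}e^{-Azt_n}.
\]

Now assume (T). For $0<\delta\le1$ and large $n$ it gives $nP(\xi>\delta B_n)\le(\delta x_n)^{-2}e^{-A\delta x_n^2}$. This proves (i) and the claim on the maximum. Let $\zeta=\xi\one(1/t_n<\xi\le B_n)$ and $0<\lambda<A$. For large $n$,
\[
Ee^{\lambda t_n\zeta}-1\le e^\lambda P(\xi>1/t_n)+\int_{1/t_n}^{B_n}\lambda t_ne^{\lambda t_nz}P(\xi>z)\dd z\le(1+\lambda)e^{\lambda-A}t_n^2 .
\]
Choose $A$ so that the last expression is at most $t_n^2$. The exponential Markov inequality gives
\[
P(\Gamma_n>\delta t_n)\le nP(\xi>B_n)+e^{-(\lambda\delta-1)x_n^2}.
\]
Since $\lambda$ is arbitrary, the proof is complete.
\end{proof}

The following lemma is the central step. It uses no tail bound on the influence function beyond square integrability.

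\begin{lem}\label{lem:tail}
Assume (T) and $E\xi^2<\infty$. For each $\eps$, let $a=a_\eps$ satisfy $S(a)=\eps$. Then, for every nonzero score and every $\delta>0$,
\[
\lim_{\eps\to0}\limsup_nx_n^{-2}\log P\bigl\{|\Delta_n([a,\infty))|>3\delta t_n\bigr\}=-\infty .
\]
\end{lem}
\begin{proof}
Take $\eps<1/4$ small. After a change of sign, $J$ is positive and increasing on $(1-2\eps,1)$. Let $J_+=J\one_{(1-2\eps,1)}$ and $g_i=n\int_{(i-1)/n}^{i/n}J_+$, so that $0\le g_1\le\cdots\le g_n$. For $y\in[0,\infty)^n$ define
\[
f(y)=\frac1n\sum_ig_iy_{i:n}=\max_\pi\frac1n\sum_ig_{\pi(i)}y_i,\qquad V(y)=\frac1n\sum_ig_i^2y_{i:n}^2 .
\]
Here $\pi$ runs over all permutations, and the second form of $f$ is the rearrangement inequality.

Put $Y_i=(X_i-a)_+$ and $w=\int_a^\infty K(F(y))\dd y$. The event $F_n(a)<1-2\eps$ is negligible by (F3). Outside it,
\begin{equation}\label{eq:f}
\Delta_n([a,\infty))=f(\bY)-w .
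\end{equation}
For small $\eps$, either $a\ge0$, or else $X\le0$ almost surely and $\mu\le a\le0$. In both cases $Y_i\le\max(|X_i|,|\mu|)\one(X_i>a)$. Hence $\kappa_\eps:=E\omega(Y_1)^2\to0$ as $\eps\to0$.

Define $b_n\to\infty$ by $\omega(b_n)=1/t_n$. Let $Y_i'=\min(Y_i,b_n)$ and $Y_i''=(Y_i-b_n)_+$. Both are nondecreasing functions of $Y_i$, so $f(\bY)=f(\bY')+f(\bY'')$.

\medskip\noindent\textit{Step 1: the large observations.}
For large $n$, the inequality $Y_i>b_n$ implies $\omega(Y_i'')\le\xi_i$ and $\xi_i>1/t_n$. The number $N$ of such indices therefore satisfies $N/n\le t_n\Gamma_n$. By (\ref{eq:young}),
\[
0\le f(\bY'')=\int_{1-N/n}^1J_+(u)\,Y''_{\lceil nu\rceil:n}\dd u\le C\{\Gamma_n+(t_n\Gamma_n)^{7/8}\}.
\]
Since $t_n^{7/4}=o(t_n)$, Lemma \ref{lem:trunc} shows that $\{f(\bY'')>\delta't_n\}$ is negligible for every $\delta'>0$. Together with (\ref{eq:f}) and Lemma \ref{lem:linear}, this gives
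\begin{equation}\label{eq:center}
f(\bY')-w=o_P(t_n).
\end{equation}

\medskip\noindent\textit{Step 2: a bound on $V$.}
By Jensen's inequality and (\ref{eq:young}),
\[
V(\bY')\le\int_0^1J_+(u)^2\,(Y'_{\lceil nu\rceil:n})^2\dd u\le C\Bigl\{\frac1n\sum_i\omega(Y_i')^2+\eps^{3/4}\Bigr\},
\]
where $C$ does not depend on $\eps$. The variables $t_n^2\omega(Y_i')^2$ lie in $[0,1]$. By convexity, $E\exp\{\lambda t_n^2\omega(Y_i')^2\}\le\exp(e^\lambda t_n^2\kappa_\eps)$ for $\lambda>0$. Taking $\lambda=\log(1/\kappa_\eps)$ gives, for $s>0$,
\[
P\Bigl\{\frac1n\sum_i\omega(Y_i')^2>s\Bigr\}\le\exp\bigl[-x_n^2\{s\log(1/\kappa_\eps)-1\}\bigr].
\]
Therefore, for each fixed $v>0$,
\begin{equation}\label{eq:V}
\lim_{\eps\to0}\limsup_nx_n^{-2}\log P\{V(\bY')>v\}=-\infty .
\end{equation}

\medskip\noindent\textit{Step 3: concentration.}
For $y\in[0,\infty)^n$, let $\pi(i)$ be the rank of $y_i$, with ties broken by index. Put $\alpha_i(y)=g_{\pi(i)}y_i/n$. For every $z\in[0,\infty)^n$,
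\[
f(y)-f(z)\le\frac1n\sum_ig_{\pi(i)}(y_i-z_i)\le\sum_i\alpha_i(y)\one(y_i\ne z_i),\qquad\sum_i\alpha_i(y)^2=\frac{V(y)}n .
\]
Apply (F4) to $\mathcal A=\{z\in[0,\infty)^n:f(z)\le q\}$. For all real $q$, we obtain
\[
P\{f(\bY')\le q\}\;P\{f(\bY')\ge q+\delta t_n,\ V(\bY')\le v\}\le e^{-\delta^2x_n^2/(4v)} .
\]
Fix $v$ and take $\eps$ small. By (\ref{eq:center}) and (\ref{eq:V}), the first factor tends to one when $q=w+\delta t_n$, and the second tends to one when $q=w-2\delta t_n$. Hence, for large $n$,
\[
P\{|f(\bY')-w|\ge2\delta t_n\}\le P\{V(\bY')>v\}+4e^{-\delta^2x_n^2/(4v)} .
\]
Combine this with (\ref{eq:f}) and Step 1. Then let $\eps\to0$, and finally $v\to0$.
\end{proof}

For the converse we use a single large observation.

\begin{lem}\label{lem:jump}
Assume that $E\xi^2<\infty$. For every scale, every $s>0$ and all large $n$,
\[
P(|\hat\eta_{n,r}^*-\eta_r^*|>st_n)\ge\frac n4\,P(\xi>3s\eta_2B_n).
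\]
\end{lem}
\begin{proof}
Regard $M_n=\hat\eta_{n,r}-(\eta_r^*+st_n)\hat\eta_{n,2}$ as a function of the $n$ observations. It is positive exactly when $\hat\eta_{n,r}^*-\eta_r^*>st_n$. By Lemma \ref{lem:weights}, for large $n$ its coefficients $c_{ni}$ are bounded by $C(\log n)^m$, and $c_{nn}\ge(\log n)^m$. By Lemma \ref{lem:linear},
\[
M_n(X_1,\ldots,X_n)=-s\eta_2t_n+O_P(n^{-1/2}).
\]

Let $d_n=\sqrt n/(\log n)^m$. Since $\omega(d_n)\ge c\sqrt n$, we have $P(\max_i|X_i|\le d_n)\to1$. Moving one observation by a distance $d$ moves the order statistics by a total distance $d$. So replacing $X_n$ by $d_n$ changes $M_n$ by $O_P(n^{-1/2})$. Hence the event
\[
E_n=\Bigl\{\max_{i<n}|X_i|\le d_n,\ M_n(X_1,\ldots,X_{n-1},d_n)>-2s\eta_2t_n\Bigr\}
\]
has probability at least $1/2$ for large $n$. It is independent of $X_n$.

Put $y_n=3s\eta_2B_n/(\log n)^m$, which exceeds $d_n$ for large $n$. On $E_n\cap\{X_n>y_n\}$,
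\[
M_n(X_1,\ldots,X_n)>-2s\eta_2t_n+\frac{(\log n)^m(y_n-d_n)}n=s\eta_2t_n-n^{-1/2}>0 .
\]
The $n$ events obtained by letting each observation play the role of $X_n$ are disjoint. So the probability in the lemma is at least $(n/2)P(X>y_n)$. By reflection it is also at least $(n/2)P(X<-y_n)$, and hence at least $(n/4)P(|X|>y_n)$. Finally, $y_n\le n-1$ for large $n$, which gives $\omega(y_n)\le3s\eta_2B_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mdp}]
We first show that (T) implies (ii) at any scale. Let $I_\eps=(Q(\eps),Q(1-\eps))$. By (\ref{eq:rem}), the remainder in (\ref{eq:expand}) for $I_\eps$ is at most $C_\eps\sup|F_n-F|^2$ in absolute value. By (F3), the event that it exceeds $\delta t_n$ has probability at most $2\exp(-2\delta nt_n/C_\eps)$. This is negligible, because $nt_n/x_n^2\to\infty$.

The two intervals outside $I_\eps$ are covered by Lemma \ref{lem:tail}, applied to $X$ and to $-X$. The event $|\hat T_n(J)-\tilde T_n(J)|>\delta t_n$ is negligible by (\ref{eq:two}) and Lemma \ref{lem:trunc}. Thus, for every score and every $\delta>0$,
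\[
\lim_{\eps\to0}\limsup_nx_n^{-2}\log P\Bigl\{\Bigl|T_n(J)-\theta_J(F)-\frac1n\sum_i\psi_{J,I_\eps}(X_i)\Bigr|>\delta t_n\Bigr\}=-\infty .
\]
The variables $\psi_{J,I_\eps}(X)$ are bounded, and they converge to $\psi_J(X)$ in $L^2$ by Lemma \ref{lem:linear}. By (F1) and (F2), the vector
\[
\bigl(\hat\eta_{n,2}-\eta_2,\ T_n(J_3^*),\ldots,T_n(J_r^*)\bigr)
\]
satisfies the MDP, with the positive definite covariance found in Subsection \ref{s:clt}. In particular, its last $r-2$ coordinates $W_n$ satisfy the MDP with covariance $\Sigma$, and $\{|\eta_2/\hat\eta_{n,2}-1|>\delta\}$ is negligible for every $\delta>0$. By (\ref{eq:ratio}), for every $L>0$,
\[
P(|\hat{\boldsymbol\eta}_n^*-\boldsymbol\eta^*-W_n|>\delta t_n)\le P(|W_n|>Lt_n)+P(|\eta_2/\hat\eta_{n,2}-1|>\delta/L).
\]
Letting $L\to\infty$ shows that the event on the left is negligible. Now (ii) follows from (F2).

Clearly (ii) implies (iii). At any scale, (iii) and Lemma \ref{lem:jump} imply
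\begin{equation}\label{eq:Lambda}
\Lambda(L)\ge\frac{L^2}{18\eta_2^2\sigma_r^2}\qquad\text{for all }L>0 .
\end{equation}
For a regular scale, Lemma \ref{lem:trunc} shows that (\ref{eq:Lambda}) implies (T), and that (T) is equivalent to (i). This proves part a.

In part b, an exponential moment gives (T), and hence (ii) and (iii), at every scale. Conversely, suppose that (iii) holds at every scale but $Ee^{c\xi}=\infty$ for all $c>0$. Then there are $z_j\to\infty$ and $a_j\to0$ with $P(\xi>z_j)\ge e^{-a_jz_j}$. By enlarging $a_j$ we may assume that $a_jz_j\to\infty$.

Fix $L>18\eta_2^2\sigma_r^2$, and pass to a subsequence on which $n_j=\lceil z_j/(La_j)\rceil$ is strictly increasing. Define $x_{n_j}$ by $B_{n_j}=z_j/L$, and put $x_n=n^{1/4}$ for the other $n$. This is a scale, since $t_{n_j}\sim a_j$ and $x_{n_j}^2\sim a_jz_j/L$. For this scale $\Lambda(L)\le L$, which contradicts (\ref{eq:Lambda}).
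\end{proof}

\subsection{Proof of Theorem \ref{thm:screen}}\label{s:screen}

\textit{Part a.} Choose $1<\beta_1<\beta$. Apply Theorem \ref{thm:mdp}.b with $F=\Phi$ and $x_n=(2\log p)^{1/2}$. By (\ref{eq:gauss}), each Gaussian variable satisfies
\[
P(|\hat\eta_{n,r}^*|>\beta_1\tau_n)=p^{-\beta_1^2+o(1)} .
\]
By the union bound, with probability tending to one none of them exceeds $\beta_1\tau_n$.

Standardize the variable $j_0$ so that $\eta_1=0$ and $\eta_2=1$. By (\ref{eq:young}), $\eta_r$ is bounded uniformly over $\mathcal C_n(\beta)$. So (\ref{eq:uniform}) gives $\hat\eta_{n,r}^*-\eta_r^*=O_P(n^{-1/2})=o_P(\tau_n)$ uniformly over this class. This proves part a.

\medskip\noindent\textit{The distributions for parts b and c.} Choose $\beta'>\beta$, with $\beta'<1$ in part b. By truncating $H_r$, we can find a bounded function $g$ with
\[
Eg(Z)=0,\qquad Eg(Z)^2=1,\qquad E\{g(Z)H_r(Z)\}>(\beta/\beta')\sqrt{r!}\,.
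\]
For small $a>0$, let $G_a$ have the density $(1+ag)\phi$. Then $G_a(y)-\Phi(y)=a\int_{-\infty}^yg\phi$, which is at most $Ca\min\{\Phi(y),1-\Phi(y)\}$ in absolute value. By (\ref{eq:rep}), (\ref{eq:lip}), dominated convergence and integration by parts,
\[
\eta_k(G_a)=\eta_k(\Phi)+\frac akE\{g(Z)H_k(Z)\}+o(a),\qquad 2\le k\le r .
\]
Take $a_n=\beta'(2\log p/n)^{1/2}$. Then $\eta_r^*(G_{a_n})\ge\beta\tau_n$ for large $n$, and the moment in the definition of $\mathcal C_n(\beta)$ tends to $E\omega(Z)^2<M$. Hence $G_{a_n}\in\mathcal C_n(\beta)$ for large $n$.

\medskip\noindent\textit{Part b.} We use the standard change of measure. Let $P_j$ be the law of the data when $j_0=j$, and let $P_0$ be the law when all variables are standard Gaussian. The log likelihood ratio $L_j=\log(\mathrm dP_j/\mathrm dP_0)$ is a sum of $n$ terms $\log\{1+a_ng(X_i)\}$. Under $P_j$ it has mean $(\beta'^2+o(1))\log p$ and variance $O(\log p)$.

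Fix $\beta'^2<b<1$. Then $P_j(L_j>b\log p)\to0$, and this probability does not depend on $j$. For any selection rule $\hat\jmath$,
\[
\frac1p\sum_{j=1}^pP_j(\hat\jmath=j)\le o(1)+p^{b-1}\sum_{j=1}^pP_0(\hat\jmath=j)\le o(1)+p^{b-1}\to0 .
\]

\medskip\noindent\textit{Part c.} Under $G_{a_n}$ the first four sample moments are within $O_P(\tau_n)$ of those of $\Phi$. So the variable $j_0$ has $\hat\gamma_{r-2}=O_P(\tau_n)$.

Standardize the other variables and put $y=(\log p)^{1/2}$. Since $P(y\le Z\le y+1)=p^{-1/2+o(1)}$, with probability tending to one some Gaussian variable has its first observation in $[y,y+1]$. Take the first such variable. Its other observations are still independent and standard Gaussian. So for $k\le4$ its $k$-th sample moment is
\[
EZ^k+(1+o(1))y^k/n+O_P(n^{-1/2}).
\]
As $y^2/n=O(\tau_n^2)$, it has $\hat\gamma_{r-2}=(1+o_P(1))y^r/n+O_P(\tau_n)$. Finally, $y^r/(n\tau_n)$ is a constant multiple of $\{(\log p)^{r-1}/n\}^{1/2}$, which tends to infinity.\hfill\qedsymbol

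\subsection{Proof of Theorem \ref{thm:robust}}\label{s:robust}

\textit{Part a.} Let $(J,k)$ be either $(J_r-\eta_r^*J_2,\,m)$ or $(J_2,\,1/2)$. In both cases $J(1-s)\sim\{2\log(1/s)\}^k$ as $s\to0$. It suffices to prove that
\begin{equation}\label{eq:contam}
\theta_J(F_{\eps,x})-\theta_J(F)=\int\{K(F_{\eps,x}(y))-K(F(y))\}\dd y\sim\eps\,\Omega_k(x,\eps),
\end{equation}
since the first case gives the numerator of $\eta_r^*(F_{\eps,x})-\eta_r^*(F)$, and the second gives its denominator $\eta_2(F_{\eps,x})$.

Fix a small $\delta>0$ and a point $y_0$ with $S(y_0)=\delta$. Let $x>|y_0|$ and $\eps\le\delta$. By (\ref{eq:lip}), the ranges $y<y_0$ and $y\ge x$ contribute at most
\[
C\eps\Bigl\{\int_{-\infty}^{y_0}F\,\ell(F)^m\dd y+\int_{y_0}^\infty S\,\ell(F)^m\dd y\Bigr\}=O(\eps).
\]
These integrals are finite because $\int|Q|\ell^m<\infty$. For $y_0\le y<x$, the integrand in (\ref{eq:contam}) equals
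\[
\int_{S(y)}^{b}J(1-s)\dd s,\qquad b=S(y)+\eps F(y)\le2\delta .
\]
The length of this interval is between $(1-\delta)\eps$ and $\eps$, and $1-\delta\le b/\{S(y)+\eps\}\le1$. The mean of the decreasing function $\{2\log(1/s)\}^k$ over the interval lies between its value at $b$ and its mean over $(0,b)$. These two are asymptotically equal as $b\to0$. So the integrand is
\[
\eps\left\{2\log\frac1{S(y)+\eps}\right\}^k
\]
times a factor that tends to one as $\delta\to0$, uniformly in $y$ and $\eps$.

Now $\Omega_k(x,\eps)\to\infty$. Its integrand is nondecreasing, so moving the lower limit from $0$ to $y_0$ changes it by a fraction at most $|y_0|/(x-|y_0|)$. Letting $x\to\infty$ and $\eps\to0$, and then $\delta\to0$, proves (\ref{eq:contam}).

\medskip\noindent\textit{Part b.} By reflection let $x>0$. Since $x\ge\eps^{-a}$,
\[
\Omega_k(x,\eps)\le x\{2\log(1/\eps)\}^k\le Cx(\log x)^k .
\]
In particular, the denominator in part a lies between $\eta_2$ and $\eta_2+C$. For $x/2\le y\le x$, Markov's inequality and $\eps\le1/\omega(x)$ give $S(y)+\eps\le C/x$. Hence $\Omega_m(x,\eps)\ge c\,\omega(x)$ for small $\eps$. The claim follows from part a.

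\medskip\noindent\textit{Part c.} If $0<F(x)<1$, then (\ref{eq:lip}) justifies differentiating the integral in (\ref{eq:contam}) at $\eps=0$. This gives $\mathrm{IF}(x;F,\eta_r^*)=\psi_r(x)$. As $y\to\infty$, we have $J_r^*(F(y))\sim\{-2\log S(y)\}^m/\eta_2$. So $\psi_r(x)\sim\Omega_m(x,0)/\eta_2$. The equivalence follows from
\[
\frac x2\{-2\log S(x/2)\}^m\le\Omega_m(x,0)\le x\{-2\log S(x)\}^m .
\]
For $T_{0,h}$, writing $y=ze^{hz^2/2}$ gives $-2\log S(y)\sim z^2\sim(2/h)\log y$. Also $\eta_2=EZ^2e^{hZ^2/2}=(1-h)^{-3/2}$. These yield the stated constant.\hfill\qedsymbol

\end{document}
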